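# Arbitrarily Slow Fictitious-Play Learning at the Optimal Honeypot Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the honeypot signaling game of Xu, Chen, Wang, Cheng and Hu, the defender perturbs the optimal honeypot ratio $p^*$ and lets fictitious play find the best equilibrium. We show how long this can take. We analyze their algorithm, in which the defender records the attacker's reply only to the signal actually sent, and introduce an explicit exponent $\mu\in(0,1)$ determined by the game parameters. Suppose that $\mu<1/2$. At the ratio $p^*$, the empirical strategies converge almost surely to a suboptimal equilibrium, and their distance from the equilibrium set has exact order $t^{-\mu}$. At the ratio $p^*+\delta$ with small $\delta>0$, with high probability they stall near that equilibrium for order $\delta^{-1/(2\mu)}$ rounds, and the same order of rounds suffices to approach the optimal one. Every $\mu\in(0,1/2)$ occurs. Thus no polynomial rate holds for all parameters, although the game has only two types, two signals and two actions.

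**Index Terms:** honeypot, signaling game, fictitious play, convergence rate, lower bound.

## I. Introduction

A honeypot is useful only if attackers confuse it with a production node, and signaling games are a standard model of this confusion [2]. Xu et al. [1] take the liveness of a node as its signal and fix the behavior of normal nodes. They compute all equilibria and optimize the honeypot ratio. The optimum lies on a threshold between equilibrium regimes, so they move it by a small amount $\delta$ and propose a fictitious-play algorithm to reach the preferred equilibrium. Their convergence argument applies Berger's theorem on $2\times n$ games [3] to the normal form and gives no rate.

Rates for normal-form fictitious play have a long history. In an $m\times n$ zero-sum game the process converges [4], with duality gap $O(t^{-1/(m+n-2)})$ [5]. Daskalakis and Pan [6] obtained slow convergence through adversarial tie-breaking, and Wang [7] obtained order $t^{-1/3}$ with no ties after the first round. Abernethy, Lazarsfeld and Wibisono [8] recently obtained order $t^{-1/k}$ for every $k\ge2$, using $(k+1)^2-5$ actions per player. By [5], such examples must grow in size. Brandt, Fischer and Harrenstein [9] give delays that are exponential in the bit length of the payoffs, including in $2\times n$ games.

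Extensive-form games admit several versions of fictitious play [10], and the algorithm of [1] is not the normal-form version. Its defender uses conditional frequencies, so it learns faster about the signal that it currently prefers. We show that this feature produces arbitrarily small exponents in a game of fixed size, whatever the tie-breaking rule. Our contributions are as follows.

1. We define an explicit exponent $\mu$. It becomes arbitrarily small when high-liveness normal nodes are sufficiently rare and valuable.
2. For $\mu<1/2$, we prove that the convergence rate at the optimal ratio is almost surely $\Theta(t^{-\mu})$. We identify the limit, which is not defender-optimal.
3. For $\mu<1/2$, we prove matching lower and upper bounds of order $\delta^{-1/(2\mu)}$, in probability, on the time needed to approach the optimal equilibrium at the ratio $p^*+\delta$.

Section II recalls the game, and Section III sets up the learning process. Sections IV and V prove the two theorems. Section VI gives examples and Section VII concludes.

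## II. Signaling Game Model

### A. Types, Signals, and Utilities

A node is a honeypot with probability $p$ and is normal otherwise. A normal node sends the high signal $H$ with a fixed probability $\gamma\in(0,1)$, and the low signal $L$ otherwise. A honeypot sends $H$ with probability $d$. The attacker attacks the two signals with probabilities $a_H$ and $a_L$.

An attack on a honeypot transfers $\alpha$ (signal $L$) or $f\alpha$ (signal $H$) from the attacker to the defender. An attack on a normal node transfers $g\alpha$ or $hg\alpha$ in the other direction. Each attack costs the attacker $c_a$. A honeypot costs the defender $\beta$, plus $c_d$ if it sends $H$. As in [1], all parameters are positive and
$$f,h>1,\qquad \alpha>\beta,\qquad f\alpha>\alpha+c_d,\qquad g\alpha>c_a .$$
The network average utility $U$ is the defender's expected payoff divided by $1-p$.

### B. Equilibria and the Optimal Ratio

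Put
$$k_H=\frac{hg\alpha-c_a}{f\alpha+c_a},\qquad k_L=\frac{g\alpha-c_a}{\alpha+c_a},\qquad \frac{p^*}{1-p^*}=\gamma k_H+(1-\gamma)k_L,$$
$$d^*=\frac{\gamma k_H}{\gamma k_H+(1-\gamma)k_L},\qquad q=(1-p^*)\gamma(1+k_H).$$
Then $1-q=(1-p^*)(1-\gamma)(1+k_L)$.

By [1, Theorem 2], the equilibrium is unique except at two thresholds $p_1<p_2=p^*$. At each threshold the equilibria form a segment joining the one-sided limits. Along it $d$ is constant, and the attack probabilities fall toward the right-hand limit. At $p^*$ the segment is
$$\mathcal E=\{(d^*,a_H,a_L): f\alpha a_H-c_d=\alpha a_L,\ 0\le a_L\le1\}.$$
Two of its points matter here:
$$z^{\rm opt}=\Big(d^*,\frac{c_d}{f\alpha},0\Big),\qquad z^\circ=(d^*,a,1-a),\quad\text{where } a=\frac{\alpha+c_d}{(1+f)\alpha}.$$
For $\delta>0$, the equilibrium at $p^*+\delta$ is within $O(\delta)$ of $z^{\rm opt}$.

**Proposition 1.** Over all ratios and equilibria, $U$ is maximized at $(p^*,z^{\rm opt})$. At $p^*$,
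$$U(z^{\rm opt})-U(z^\circ)=\frac{c_a(1-a)(q/f+1-q)}{1-p^*}>0.$$

*Proof.* By the formulas in the proof of [1, Theorem 3], the equilibrium utility increases on $(0,p_1)$ and $(p_1,p^*)$ and decreases on $(p^*,1)$. Along either threshold segment the attacker's payoff is constant, and the two payoffs sum to minus the total costs. Hence $(1-p)U$ equals a constant minus $c_a$ times the probability of an attack. So $U$ jumps upward at both thresholds. On $\mathcal E$ the probability of an attack is $qa_H+(1-q)a_L$, which gives the formula. ∎

**Remark 1.** The example in [1] reports that $p_1$ is optimal for $\gamma\ge0.79$. However, the utilities displayed there satisfy $\overline U^*_{net,3}-\overline U^*_{net,1}=35/2-329\gamma/22>0$, in agreement with Proposition 1.

## III. Fictitious-Play Learning for the Signaling Game

### A. The Learning Process

Let $p=p^*+\delta$ with $\delta\ge0$, and put
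$$\varepsilon=\frac{\delta}{1-p^*},\qquad r_-=(1-p)\gamma,\qquad r_+=p+r_- .$$
After $t$ rounds, let $n_m$ count the signals $m\in\{H,L\}$ and let $A_m$ count the attacks on them. From now on $a_m=A_m/n_m$ and $\hat q=n_H/t$. The output of [1, Algorithm 1] is the profile
$$z_t=\big((\hat q-r_-)/p,\ a_H,\ a_L\big).$$
A round of that algorithm proceeds as follows.

1. A fresh type is drawn. A honeypot sends $H$ if $f\alpha a_H-c_d>\alpha a_L$, and $L$ under the reverse inequality. The conditional probability $r=r_t$ of the signal $H$ is therefore $r_+$ or $r_-$, respectively.
2. The attacker adds the current signal to its count and best responds to its posterior. It attacks $H$ if the updated frequency satisfies $\hat q<(1-\varepsilon)q$, and attacks $L$ if $1-\hat q<(1-\varepsilon)(1-q)$. It refrains under the reverse inequalities.

Ties and undefined initial frequencies are resolved by any rule that depends on the history but not on $\delta$.

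### B. The Exponent

**Definition 1.** Let $u=1/(1+f)$, $v=1-u$, and
$$\kappa(r)=\Big(\frac{uq}{r}+\frac{v(1-q)}{1-r}\Big)^{-1}.$$
With $r_\pm$ evaluated at $p^*$, the *learning exponent* is
$$\mu=d^*\kappa(r_+)+(1-d^*)\kappa(r_-).\tag{1}$$
We write $\lambda=1-\mu$.

Since $q=d^*r_++(1-d^*)r_-$, the chord of $\kappa$ between $r_-$ and $r_+$ has the form
$$\kappa(r_\pm)=\mu-b(r_\pm-q).\tag{2}$$
The function $\kappa$ is strictly concave, with $\kappa(0)=\kappa(1)=0$ and $\kappa(q)=1$. Hence
$$0<\mu<1,\qquad \mu+bq>0,\qquad \mu-b(1-q)>0.\tag{3}$$

**Proposition 2.** For any admissible values of the other parameters, $h$ and $\gamma$ can be chosen to make $\mu$ arbitrarily small.

*Proof.* We have $\kappa(r_-)\le r_-/(uq)=(1+f)/(1+k_H)$ and $\kappa(r_+)\le1/v<2$. Thus $\mu\le(1+f)/(1+k_H)+2d^*$. Take $h$ large and then $\gamma$ small. ∎

### C. Basic Estimates

Constants $c,C>0$ may change from line to line and are uniform in small $\delta$. We write $x\asymp y$ for $cy\le x\le Cy$, $\Delta$ for the increment from $t$ to $t+1$, and $\mathbb E_t$ for conditional expectation. For $\delta>0$, the proofs define $\mu,b,\lambda$ by (2) with the current $r_\pm$. This changes them by $O(\delta)$ and does not affect the order of $\delta^{-1/(2\mu)}$.

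By Azuma's inequality, $\hat q\in[r_-/2,(1+r_+)/2]$ for all $t\ge t_0$, with probability tending to one as $t_0\to\infty$. All estimates concern large $t$ with $\hat q$ in this interval. Stopping times are tacitly capped at the first exit after $t_0$, and the exit event is discarded at the end by letting $t_0\to\infty$.

Put
$$y_H=\frac{a-a_H}{u},\quad y_L=\frac{1-a-a_L}{v},\quad D=n_H-qt,\quad S=t(y_L-y_H),\quad M=|D|+|S|.$$
Then $f\alpha a_H-c_d-\alpha a_L=\alpha vS/t$, so $r=r_\pm$ when $\pm S>0$. The pair $(D,S)$ rotates around the origin, and $M$ is the amplitude of this rotation.

We call $-\varepsilon qt<D<\varepsilon(1-q)t$ the *quiet zone*. The signal $H$ is attacked when the updated $D$ is below this zone, and $L$ when it is above. Let $I_m$ indicate that the next signal would be attacked if it were $m$. Always $I_H+I_L\le1$.

For $0<r<1$, define
$$G_r=\frac{an_H-A_H}{r}+\frac{(1-a)n_L-A_L}{1-r},\qquad N_r=\frac{un_H}{r}+\frac{vn_L}{1-r},\qquad Y^{(r)}=\frac{G_r}{N_r}.$$
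The ratio $Y^{(r)}$ is a convex combination of $y_H$ and $y_L$, whose weight on $y_H$ strictly decreases in $r$. So the honeypot's best response always selects the larger ratio:
$$Y:=\max\{Y^{(r_-)},Y^{(r_+)}\}=Y^{(r_t)}.\tag{4}$$
Finally, let
$$\varphi(D)=\frac{aD^++(1-a)(-D)^+}{q(1-q)},\qquad Z=G_q-\varphi(D),\qquad W=(t-bD)Y,\qquad X=W-Z .$$
The process $Z$ is a discrete analogue of the local time in Tanaka's formula.

Let $C_0$ bound $|\Delta S|$. Let $J$ indicate that $|S|\le C_0$ or that $D$ is within $2$ of an endpoint of the quiet zone. Let $Q$ indicate the quiet zone, and put $B=\max(J,Q)$ and $w_t=\varepsilon t+2$.

**Lemma 1.** The processes $D,S,W,X,Z$ have bounded increments, and there is $\rho>0$ such that the following hold.

(i) $Z_0=0$ and $0\le\Delta Z\le CB$.

(ii) $W\asymp tY\asymp M+Z$. If $M\le\rho t$, then $X\asymp M$.

(iii) $\mathbb E_t\Delta D=r-q$, and
$$\mathbb E_t\Delta S=\frac{r(I_H-a_H)}{u\hat q}-\frac{(1-r)(I_L-a_L)}{v(1-\hat q)}+O\Big(\frac{|S|+1}{t}\Big).\tag{5}$$
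If $|S|\le\rho t$ and $D$ is more than $2$ below the quiet zone, then both $\mathbb E_t\Delta S$ and the change of $S$ caused by $H$ are at least $c$. If $D$ is more than $2$ above it, both are at most $-c$.

*Proof.* The frequencies change by $O(1/t)$ per round, which bounds the increments.

(i) An unattacked $H$ gives $\Delta G_q=a/q\ge\Delta\varphi$, with equality if $D\ge0$. An attacked $H$ ends at $D\le0$ and gives $\Delta G_q=-(1-a)/q=\Delta\varphi$. The signal $L$ is symmetric.

(ii) We have $t(Y-Y^{(q)})\asymp|S|$ and $tY^{(q)}\asymp G_q\asymp|D|+Z$. Also $t-bD\asymp t$ by (3). This proves the first claim, and in particular $Y\ge0$. Next,
$$X=(t-bD)(Y-Y^{(q)})+\varphi(D)-\Big(b+\frac uq-\frac v{1-q}\Big)Y^{(q)}D .$$
Up to errors $O(M/t)$,
$$a_H+uY=a,\qquad a_L+vY=1-a.\tag{6}$$
So, up to the same error, the coefficient of $|D|$ in the last two terms of $X$ is
$$\frac{a_H}{q(1-q)}+Y\Big(\frac1{1-q}-b\Big)\ \text{ if } D>0,\qquad \frac{a_L}{q(1-q)}+Y\Big(\frac1q+b\Big)\ \text{ if } D<0.$$
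For small $\rho$, both are at least $c$ by (3) and (6).

(iii) Equation (5) follows by updating one frequency for each signal. If $|S|\le\rho t$, then $a_H$ is within $O(\rho)$ of $[c_d/(f\alpha),(\alpha+c_d)/(f\alpha)]\subset(0,1)$. This gives the signs. ∎

**Lemma 2.** We have
$$\mathbb E_t\Delta Y=-Y/N_r+O(B/t+t^{-2}),\tag{7}$$
$$\mathbb E_t\Delta W=\lambda Y+(\kappa(r)+O(\varepsilon))Q+O\big(J+(Y|D|+1)/t\big),\tag{8}$$
$$\mathbb E_t\Delta W\ge\lambda Y-C(Y|D|+1)/t.\tag{9}$$
For small $\rho$, the condition $M\le\rho t$ implies $\mathbb E_t\Delta W\ge-C/t$ and $\mathbb E_t(\Delta X)^2\ge c(1-B)$.

*Proof.* Hold $r=r_t$ fixed. The signal $H$ changes $(G_r,N_r)$ by $(a-I_H,u)/r$, and $L$ changes it by $(1-a-I_L,v)/(1-r)$. Therefore
$$\mathbb E_t\Delta G_r=1-I_H-I_L\ge0,\qquad \mathbb E_t\Delta N_r=1 .$$
Moreover,
$$\Delta Y^{(r)}=\frac{\Delta G_r-Y\Delta N_r}{N_r}+O(t^{-2}),\qquad \Delta W=(t-bD)\Delta Y+Y(1-b\Delta D)+O(1/t).$$
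By (4), $\Delta Y\ge\Delta Y^{(r)}$. If $J=0$, equality holds and $1-I_H-I_L=Q$. Now use $(t-bD)/N_r=\kappa(r)+O(|D|/t)$ and the identity $1-b(r-q)-\kappa(r)=\lambda$ from (2). This gives (7)–(9), and (9) gives $\mathbb E_t\Delta W\ge-C/t$ when $M\le\rho t$.

If $B=0$, then $\Delta X=\Delta W$. By (6), its two possible values differ, up to $O((M+1)/t)$, by
$$\frac{\kappa(r)a_H}{r(1-r)}+\frac{\mu-b(1-q)}{1-r}Y\ \text{ if }D>0,\qquad \frac{\kappa(r)a_L}{r(1-r)}+\frac{\mu+bq}{r}Y\ \text{ if }D<0.$$
Both are at least $c$ by (3) and (6), and both signals have probability at least $c$. ∎

For $\widetilde W_t=t^{-\lambda}W_t$, equation (8) gives
$$\Delta\widetilde W=O\Big(\frac{|D|+1}{t^2}\Big)\widetilde W+(t+1)^{-\lambda}\big(\xi_{t+1}+O(B+1/t)\big).\tag{10}$$
Here and below, $\xi$ denotes a bounded martingale difference sequence. The next lemma controls the term $B$.

**Lemma 3.** There is $K_0$ with the following property. Let $s\le\tau$ be stopping times with $M_t\ge K_0w_t$ for $s\le t<\tau$. Let $\psi_t>0$ be nonincreasing and known at time $s$. With sums over $s\le t<\tau$,
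$$\mathbb E_s\sum\psi J\le C\psi_s+C\,\mathbb E_s\sum\frac{\psi}{M},\qquad \mathbb E_s\sum\psi B\le C\psi_sw_s+C\,\mathbb E_s\sum\frac{\psi w}{M}.$$

*Proof.* Cut time into consecutive windows, where a window starting at $t$ has length $\lceil c_1M_t\rceil$. Take $c_1$ small and then $K_0$ large. The length is then at most $t$, and within the window $D$ and $S$ each move by at most $\min(M_t/8,\rho t/2)$.

Suppose $|S_t|\ge M_t/2$. Then $S$ keeps its sign and $|S|>C_0$. The process $D$ is a random walk whose drift relative to the endpoints of the quiet zone is bounded away from zero. So the expected sums of $J$ and $B$ over the window are $O(1)$ and $O(w_t)$.

Suppose instead $|D_t|\ge M_t/2$. Then $D$ stays more than $2$ outside the quiet zone. After its first visit to $[-C_0,C_0]$, the process $S$ has a drift of fixed sign and size at least $c$, by Lemma 1(iii). By Azuma's inequality, it makes $O(1)$ further visits in expectation.

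Charge each window that starts before $\tau$, except the first, to the preceding window. Over that window $\sum1/M\ge c$, the weight $\psi$ is no smaller, and $w$ is smaller by at most a factor of two. ∎

## IV. Convergence Rate at the Optimal Ratio

In this section $\delta=0$. We must first exclude paths on which the rotation stays small. Put $V=M(M+Z+1)/t$.

**Lemma 4.** Almost surely, $\limsup_t V_t=\infty$.

*Proof.* See Appendix A. ∎

The next lemma shows that a large rotation persists. This two-stage scheme follows Pemantle's approach to unstable points [11].

**Lemma 5.** If $1/2<\nu<\lambda$, then almost surely $M_t\ge t^\nu$ for all large $t$.

*Proof.* As $\nu$ is arbitrary, it suffices to prove $\liminf M_t/t^\nu>0$. Fix $\nu'\in(\nu,\lambda)$, a small $\rho_1\le\rho$, and a large $R$. Lemma 4 gives a stopping time $s$ with $V_s\ge R$, and then $M_s\ge cR$. Define the barrier
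$$\ell_t=c_2\big[(M_s+Z_s)(t/s)^\nu-Z_s\big],\qquad t\ge s.$$
Since $\ell_t\le Cc_2t$, we can choose $c_2<1$, independent of $R$, such that
$$X_t\ge(\nu'/\nu)\ell_t\quad\text{if } M_t\le\rho_1t \text{ and either } t=s \text{ or } M_t\ge\rho_1t/2.\tag{11}$$
Splitting the sum at $2s$ gives
$$\frac1{\ell_s}+\sum_{t\ge s}\frac1{\ell_t^2}\le\frac C{M_s}+\frac{Cs}{M_s(M_s+Z_s)}\le\frac CR.\tag{12}$$

Let $\tau$ be the first $t\ge s$ with $M_t\le\rho_1t$ and $X_t<\ell_t$. Before $\tau$ we have $M\ge c\ell\ge cR$. If also $M\le\rho_1t$, then (9) and $W\ge\ell+Z_s$ give
$$\mathbb E_t\Delta X\ge\nu'W/t-CB\ge(\nu'/\nu)\Delta\ell-CB.\tag{13}$$
Let $\xi_{t+1}=\Delta X-\mathbb E_t\Delta X$ and fix a small $\eta>0$. By (12), Lemma 3 and Doob's inequality, with probability $1-O(1/R)$ all partial sums of $B_t/\ell_t$ and $\xi_{t+1}/\ell_t$ before $\tau$ have absolute value at most $\eta$.

Suppose that this holds and $\tau<\infty$. Let $[t',\tau]\subset[s,\tau]$ be the maximal interval on which $M\le\rho_1t$. Apply (11) at $t'$, sum (13), and bound the errors by summation by parts. We get $X_\tau\ge(\nu'/\nu-C\eta)\ell_\tau>\ell_\tau$, a contradiction. Hence $\tau=\infty$ with probability $1-O(1/R)$. Let $R\to\infty$. ∎

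**Theorem 1 (Exact rate).** Let $p=p^*$ and $\mu<1/2$. Almost surely there is $W_\infty\in(0,\infty)$ such that, for all large $t$,
$$\operatorname{dist}(z_t,\mathcal E)\asymp\|z_t-z^\circ\|\asymp W_\infty\,t^{-\mu}.$$

*Proof.* Fix $\nu\in(1/2,\lambda)$.

**Step 1: The errors are summable.** Apply Lemma 3 with $\psi_t=t^{-\nu}$, from a large fixed time until the first $t$ with $M_t<t^\nu$. Together with Lemma 5, this shows that $\sum t^{-\nu}B_t<\infty$ almost surely. Hence $Z_t=o(t^\nu)$. Also $\sum t^{-\nu}\xi_{t+1}$ converges almost surely, since $2\nu>1$.

**Step 2: $\widetilde W$ converges.** By (7) and $N_r\le Ct$,
$$Y_{t+1}\le(1-c/t)Y_t+(CB_t+\xi_{t+1})/t+C/t^2 .$$
Thus $t^{c'}Y_t$ is bounded for $c'=\min(c,1-\nu)$. Lemma 1(ii) gives $|D|/t=O(t^{-c'})$. So the coefficient of $\widetilde W$ in (10) is summable, and the other terms form a convergent series. By Gronwall's inequality $\widetilde W$ is bounded, and therefore converges to some $W_\infty\ge0$.

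**Step 3: The limit is positive.** If $W_\infty=0$, summing (10) from $t$ to infinity and using Step 1 gives
$$\widetilde W_t\le o(1)\sup_{t'\ge t}\widetilde W_{t'}+o(t^{\nu-\lambda}).$$
Then $W_t=o(t^\nu)$, which contradicts $W\ge cM\ge ct^\nu$.

It follows that $M\asymp W\asymp W_\infty t^\lambda$. Since $|y_H|,|y_L|\le Y+|S|/t$, we have $\|z_t-z^\circ\|\le CW/t$. The affine functions $D/t$ and $S/t$ of $z_t$ vanish on $\mathcal E$, so $\operatorname{dist}(z_t,\mathcal E)\ge cM/t$. ∎

Since $z^\circ$ is completely mixed, the largest gain from a unilateral deviation at $z_t$ also has order $M/t$, hence order $t^{-\mu}$.

**Remark 2.** At $p^*$, the $2\times4$ normal form has the same best responses as the zero-sum game with payoff $(f\alpha a_H-\alpha a_L-c_d)(d-d^*)$. By [5], normal-form fictitious play has duality gap $O(t^{-1/4})$ in that game for all parameters. Theorem 1 shows that this rate does not transfer to the algorithm of [1].

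## V. Learning Time Near the Optimal Ratio

Now let $\delta>0$, $\mu<1/2$, and $T=\delta^{-1/(2\mu)}$. Then $T^{-\mu}\asymp\sqrt\varepsilon$, and $\varepsilon T$ grows as a positive power of $T$. The next lemma shows that attacks on $L$ stop once the amplitude is comparable to the width of the quiet zone.

**Lemma 6.** Fix $K_1$ and $0<c_3<C_3$. With probability $1-o(1)$ as $\delta\downarrow0$, the following holds. If $M_\tau\le K_1w_\tau$ and $Y_\tau\le\varepsilon^{1/4}$ at some $\tau\in[c_3T,C_3T]$, then for $2\tau\le t\le C_3T$ no signal $L$ is attacked and $M_t=O(\varepsilon t)$.

*Proof.* See Appendix B. ∎

**Theorem 2 (Learning time).** Assume $\mu<1/2$. For every $\eta>0$ there are $0<c_\eta<C_\eta$ with the following property. For every $C'>C_\eta$ and all sufficiently small $\delta>0$, the process at $p=p^*+\delta$ satisfies, with probability at least $1-\eta$:

(i) $\|z_t-z^\circ\|\le\eta$ for all $1/c_\eta\le t\le c_\eta\,\delta^{-1/(2\mu)}$;

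(ii) $\|z_t-z^{\rm opt}\|\le\eta$ for all $C_\eta\,\delta^{-1/(2\mu)}\le t\le C'\delta^{-1/(2\mu)}$.

*Proof.* It suffices to bound the failure probability by a fixed multiple of $\eta$.

**Step 1: The stall.** As $\delta\downarrow0$, the law of any fixed number of rounds converges to that of the process with $\delta=0$ in which the attacker refrains at ties. Apply Theorem 1 and its proof to that process. Choose $K$ large, then $\eta_1\ll1/K$, and then $s$ large. For small $\delta$, with probability at least $1-\eta$,
$$1/K<\widetilde W_s<K,\qquad Z_s<\eta_1s^\lambda .$$

Let $s_1=\lceil c_3T\rceil$ with $c_3$ small. Let $\tau$ be the first $t\ge s$ with $\widetilde W_t\notin[1/(2K),2K]$ or $Z_t>2\eta_1t^\lambda$, capped at $s_1$. Before $\tau$, Lemma 1(ii) gives $M\ge ct^\lambda/K\ge K_0w$. By Lemma 3,
$$\mathbb E_s\sum_{s\le t<\tau}t^{-\lambda}B\le Cs^{-\lambda}+CK\sum_{s\le t<s_1}(\varepsilon t+2)t^{-2\lambda}\le CK\big(s^{1-2\lambda}+c_3^{2\mu}\big).$$
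The maximum of the martingale in (10) has second moment $O(s^{1-2\lambda})$. The remaining terms of (10) total $O(K^2s^{-\mu})$.

Take $s$ large and $c_3$ small. Except with probability $\eta$, we then have $|\widetilde W_\tau-\widetilde W_s|<1/(2K)$ and $Z_\tau-Z_s\le\eta_1\tau^\lambda$. In that case neither stopping condition occurs by time $s_1$. So on $[s,s_1]$,
$$\|z_t-z^\circ\|\le C(W/t+\delta)\le C(Ks^{-\mu}+\delta),$$
which proves (i).

From now on we condition on such a history up to $s_1$, and constants may depend on $K$ and $c_3$. We have $W_{s_1}/s_1\le C\sqrt\varepsilon$.

**Step 2: Cancelling the quiet zone.** Let $\bar D$ be $D$ clipped to the closed quiet zone. Put $b'=a/q-(1-a)/(1-q)$ and
$$\Gamma=W-\mu\big(Z+\varphi(\bar D)\big)+(b+\mu b')\bar D=\lambda W+\mu X+O(\varepsilon t).$$
Suppose $J=0$. Outside the zone, $\Delta Z=0$ and $\Delta\bar D=O(\varepsilon)$. Inside it, $Z+\varphi(\bar D)=G_q$ has drift $1+b'(r-q)$ and $\bar D$ has drift $r-q$. By (2), their contributions cancel the term $\kappa(r)Q$ in (8). So in all cases
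$$\mathbb E_t\Delta\Gamma=\lambda Y+O\big(J+\varepsilon+(Y|D|+1)/t\big).$$
If $t\ge s_1$ and $Y\le\varepsilon^{1/4}$, then $1/t\le\varepsilon$, $X\asymp M$ and $Y|D|=o(M)$. Hence
$$\mathbb E_t\Delta(\Gamma/t)\le-cM/t^2+C(J+\varepsilon)/t.\tag{14}$$

**Step 3: The amplitude collapses.** Fix a large constant $K_1\ge K_0$ and an integer $j$. Let $t_i=2^is_1$. Redefine $\tau$ as the first $t\ge s_1$ with $M\le K_1w$ or $Y>\varepsilon^{1/4}$, capped at $t_j$. Put
$$\tau_i=\min(\tau,t_i),\qquad F=\max_{0\le i\le j}\mathbb E\frac{W_{\tau_i}}{\tau_i},\qquad \Lambda_i=\mathbb E\sum_{\tau_i\le t<\tau_{i+1}}\frac1M .$$
The constants below do not depend on $j$.

Let $\Theta$ be the accumulated clockwise angle of $(D,S)$. Before $\tau$, Lemma 1(iii) gives
$$\mathbb E_t\Delta\Theta=\frac{S\,\mathbb E_t\Delta D-D\,\mathbb E_t\Delta S}{D^2+S^2}+O(M^{-2})\ge\frac{cM-Cw}{M^2}\ge\frac cM .$$
Every full turn carries $D$ from below the quiet zone to above it. After time $t_i$, this takes at least $c\varepsilon t_i$ unattacked signals $H$ that start and end in $(-\varepsilon qt_i,0]$. Each raises $Z$ by $1/q$. Since $Z\le W$ up to $\tau$, we obtain
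$$\Lambda_i\le C+\frac{C\,\mathbb EZ_{\tau_{i+1}}}{\varepsilon t_i}\le C+\frac{CF}{\varepsilon}.\tag{15}$$

Lemma 3 with $\psi=1/t$ now gives
$$\mathbb E\sum_{s_1\le t<\tau}J/t\le C(1+F/\varepsilon)/s_1=O(\varepsilon)+o(F).$$
Sum (14) up to each $\tau_i$ and absorb the term $o(F)$. For $\delta$ small in terms of $j$,
$$F+\mathbb E\sum_{s_1\le t<\tau}M/t^2\le C\sqrt\varepsilon .$$
In particular, $\Pr(Y_\tau>\varepsilon^{1/4})=o(1)$. Also, some $i<j$ satisfies $\mathbb E\sum_{\tau_i\le t<\tau_{i+1}}M\le C\sqrt\varepsilon\,t_i^2/j$, while (15) gives $\Lambda_i\le C/\sqrt\varepsilon$. By the Cauchy–Schwarz inequality,
$$t_i\Pr(\tau=t_j)\le\mathbb E(\tau_{i+1}-\tau_i)\le Ct_i/\sqrt j .$$

**Step 4: Arrival.** Choose $j$ with $C/\sqrt j\le\eta$. With probability at least $1-\eta-o(1)$, Lemma 6 applies at $\tau$, with $C_3=\max(C',2^{j+1}c_3)$. Then $A_L\le2t_j$ and $M=O(\varepsilon t)$ on $[2t_j,C'T]$. On this interval,
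$$\|z_t-z^{\rm opt}\|\le C(a_L+M/t+\delta)\le Ct_j/t+O(\delta).$$
This gives (ii) with $C_\eta$ independent of $C'$. ∎

A large $\delta$ pays for surplus honeypots, while a small $\delta$ prolongs the attacks on low-liveness nodes. Knowing the horizon does not remove this trade-off.

**Corollary 1.** Assume $\mu<1/2$ and let $\eta>0$. There is $c>0$ such that, for every large $n$ and every ratio $p^*+\delta$ with $\delta\ge0$, the attack frequency on $L$ after $n$ rounds satisfies
$$\Pr\big(\delta+a_L(n)\ge c\,n^{-2\mu/(1+2\mu)}\big)\ge1-\eta .$$

*Proof.* We may assume that $\eta$ is small and that $\delta\le\delta_n:=n^{-2\mu/(1+2\mu)}$. If $\delta>0$, then $T\ge n\delta_n$. By Theorem 2(i), or Theorem 1 if $\delta=0$, with probability at least $1-\eta$ there are at least $cn\delta_n$ attacks on $L$ by round $n$. ∎

## VI. Illustrative Examples

Keep the values $\alpha=10$, $\beta=5$, $c_d=80$, $c_a=10$, $g=2$, $f=10$ of [1], and vary only $h$ and $\gamma$. The optimal attack probabilities are $(0.8,0)$, and those of $z^\circ$ are $(9/11,2/11)$. The table evaluates (1).

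| $h$ | $\gamma$ | $p^*$ | $\mu$ | Order of the learning time |
|---|---|---|---|---|
| 2 | 0.5 | 0.279 | 0.978 | not covered |
| 100 | $10^{-3}$ | 0.341 | 0.392 | $\delta^{-1.28}$ |
| 300 | $10^{-3}$ | 0.356 | 0.224 | $\delta^{-2.23}$ |
| 1000 | $10^{-4}$ | 0.341 | 0.081 | $\delta^{-6.19}$ |

The first row is Case 1 of [1], where rapid convergence was observed. In the last row, $U(z^{\rm opt})\approx-4.19$ and $U(z^\circ)\approx-6.92$, so the equilibrium at which play stalls costs the defender about 65% more.

The first row, Proposition 2 and continuity show that this family realizes every $\mu\in(0,1/2)$. For each $k\ge1$, the learning time therefore grows faster than $\delta^{-k}$ on a nonempty open set of parameters.

## VII. Conclusion

The convergence claim of [1] cannot be strengthened to a polynomial bound, in $t$ or in $1/\delta$, with an exponent valid for all admissible parameters. For $\mu<1/2$, the exact orders are $t^{-\mu}$ at the optimal ratio and $\delta^{-1/(2\mu)}$ just above it. For $\mu\ge1/2$, the martingale in (10) no longer has summable variance, and we leave the exact orders in that range open.

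## Appendix

### A. Proof of Lemma 4

**Step 1: For some $\eta>0$, $V>\eta$ infinitely often.** Fix a large $s$. Let $\tau$ be the first $t\ge s$ with $V_t>\eta$, capped at $n$, and put $\Lambda=\mathbb E\log(\tau/s)$. Before $\tau$ we have $M^2\le\eta t$, so $M\le\rho t/2$ and
$$X^2/t\le C\eta,\qquad X/t\le C\eta,\qquad X\Delta Z/t\le C\eta\,\Delta\log(Z+1).$$
By Lemma 2,
$$\mathbb E_t\Delta(X^2)\ge c(1-B)-2X\,\mathbb E_t\Delta Z-CX/t.$$
Sum the increments of $X^2/t$ and use $Z\le Ct$. This gives
$$\mathbb E\sum_{s\le t<\tau}(1-B_t)/t\le C+C\eta(\Lambda+\log s).$$

Along a run of signals $H$, the process $D$ increases by $1-q$ per round. On either side of $[-2,2]$, Lemma 1(iii) shows that $S$ moves monotonically by at least $c$ per round. So from any time before $\tau$, a run of bounded length reaches a time with $B=0$. Such a run has probability at least $c$. The left-hand side is therefore at least $c\Lambda-C$.

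For small $\eta$, it follows that $\Lambda$ is bounded uniformly in $n$. Hence $V$ almost surely exceeds $\eta$ after $s$.

**Step 2: Amplification.** Fix $R>\eta$, and suppose $\eta<V_s\le R$ at a large stopping time $s$. Then $M_s\le\sqrt{Rs}$. We show that, with conditional probability bounded below, $M$ reaches $R'M_s$ by time $2s$, where $R'=2R/\eta$. Since $Z$ is nondecreasing, this makes $V>R$. Step 1 and the conditional Borel–Cantelli lemma then finish the proof.

Choose a small $\chi>0$ and then a large $m_0$. If $M_s\le m_0$, a bounded run of signals $H$ suffices. Otherwise we use an exit estimate of Lamperti type [12].

Start from $X=x$ with $cm_0\le x\le CR'\sqrt{Rs}$, and let $\zeta$ be the time needed to leave $[(1-\chi)x,(1+\chi)x]$. Until then $M\asymp x$, by Lemma 1 and the bounded increments. Lemma 3 gives $\mathbb E\sum B\le C(1+\mathbb E\zeta/x)$. By Lemma 2, the drift of $(X-(1-\chi)x)^2$ is at least $c(1-B)-C\chi x(B+1/s)$. Optional stopping, first with $\zeta$ truncated, yields
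$$c\,\mathbb E\zeta\le(2\chi x+C)^2+C(1+\chi x)(1+\mathbb E\zeta/x)+C\chi x\,\mathbb E\zeta/s .$$
Hence $\mathbb E\zeta\le C\chi^2x^2$.

The expected change of $X$ up to the exit is then at least $-C(1+\chi^2x)$, whose size is small compared with $\chi x$. So the exit is upward with probability at least $1/3$. By Markov's inequality, with probability at least $1/4$ it is upward and takes at most $C\chi^2x^2$ rounds.

A bounded number of consecutive successes gives $M\ge R'M_s$. Their total duration is at most $C\chi R'^2Rs$, which is less than $s$ for small $\chi$. ∎

### B. Proof of Lemma 6

We use fluid limits, as in queueing theory [13]. By Azuma's inequality and a union bound, the following event has probability $1-o(1)$: for every $t\in[c_3T,C_3T]$, the martingale parts of $D$ and $S$ move by at most $(\varepsilon t)^{3/4}$ during the next $(\varepsilon t)^{4/3}$ rounds. We argue deterministically on this event.

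At time $\tau$, (6) gives $a_L=1-a+o(1)$. Since $A_L$ never decreases, $a_L\ge c$ on $[\tau,C_3T]$. Constants here may depend on $K_1,c_3,C_3$.

**Step 1: Limit curves.** Take any sequence $\delta\downarrow0$, with paths as above and times $t\in[\tau,C_3T]$ at which $M_t=O(\varepsilon t)$. Rescale by
$$(x,\sigma)(\theta)=\frac{(D_{t'}+\varepsilon qt,\ S_{t'})}{\varepsilon t},\qquad t'=t+\lfloor\theta\varepsilon t\rfloor .$$
Along a subsequence, these paths converge locally uniformly to a Lipschitz curve. The frequencies converge to constants with $f a_H-a_L=c_d/\alpha$, $a_L\ge c$, and $y:=1-a_H-a_L\ge0$. If $t=\tau$, then $y=0$. The quiet zone becomes $0<x<1$.

By Lemma 1(iii), almost everywhere $\dot x=r-q$ for some $r\in[r_-,r_+]$, and $r=r_\pm$ when $\pm\sigma>0$. Put
$$\omega(r)=\frac r{uq}+\frac{1-r}{v(1-q)},\qquad \pi(r)=\frac{r}{uq\,\omega(r)}.$$
The function $\pi$ is strictly increasing, and $\pi(q)=v$. For $x\notin\{0,1\}$, equation (5) becomes
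$$\dot\sigma/\omega(r)=a_L+\pi(r)y-\pi(r)\mathbf 1_{\{0<x<1\}}-\mathbf 1_{\{x>1\}} .\tag{16}$$

For $x<0$, this is at least $c$. For all $x>0$, including $x=1$, equation (5) gives $\dot\sigma/\omega\le(1-\pi)a_L-\pi a_H$. This is at most $-uc_d/\alpha$ when $r\ge q$. Two facts follow. The curve cannot enter $\sigma>0$ while $x>0$. And $\dot x\le-c$ almost everywhere on $\{x>0,\sigma\le0\}$, because $\dot\sigma=0$ there forces $r\le q-c$.

**Step 2: Contraction.** Let $\pi_\pm=\pi(r_\pm)$, and for $x\ge0$ put
$$\Psi_\pm(x)=\frac{\pi_\pm\min(x,1)+(x-1)^+}{a_L+\pi_\pm y}-x .$$
By (16), an arc in $\pm\sigma>0$ that joins $(x,0)$ to the negative axis meets that axis at $-\Psi_\pm(x)$. The slopes of $\Psi_+$ lie in $[c,C]$. Moreover,
$$\Psi_+(x)-\Psi_-(x)\ge c\min(x,1)\qquad\text{if } y=0 \text{ or } x\le1.\tag{17}$$

By Step 1, from any point the curve reaches the nonnegative $x$-axis within time $O(|x|+|\sigma|)$. From $(x_0,0)$ with $x_0>0$, it moves left. Either it reaches the origin, or it leaves the axis for the last time at some $x_1\in(0,x_0]$, passes through $(-\Psi_-(x_1),0)$, and returns at $x_2$ with $\Psi_+(x_2)=\Psi_-(x_1)$. If $y=0$ or $x_0\le1$, then (17) gives
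$$x_2\le x_0-c\min(x_0,1).$$
This turn takes time $O(x_0)$ and stays within $O(x_0)$ of the origin. These bounds apply arbitrarily close to the origin, so the curve cannot leave the origin. We have proved two statements.

(a) If $y=0$, a curve starting in a fixed bounded set is at the origin from some fixed time $\theta_0$ onward.

(b) There is $\rho_2>0$ such that, for any $y$, a curve starting within $\rho_2$ of the origin stays in $x<1/2$ and is at the origin from time $1$ onward.

**Step 3: The discrete process.** For small $\delta$, (a) implies that the rescaled state at time $\tau+\lceil\theta_0\varepsilon\tau\rceil<2\tau$ is within $\rho_2$ of the origin. By (b), whenever this holds at a time $t\le C_3T$, no signal $L$ is attacked in the next $\lceil\varepsilon t\rceil$ rounds, and it holds again at their end. Indeed, a sequence of counterexamples to either assertion would have a limit curve violating (a) or (b). Induction over these windows proves the lemma. ∎
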